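# On the Length of Paths Joining Commuting Normal Matrices: A Threshold at the Schatten Exponent $p=3$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Fix $m\ge1$ and $1<p\le\infty$. We ask whether any two $m$-tuples of commuting normal matrices in $\mathbb C^{n\times n}$ can be joined, through such tuples, by a path whose Schatten $p$-length is at most a constant times their Schatten $p$-distance. We prove that the constant can be chosen independent of $n$ if and only if $m=1$ or $p<3$. For $m\ge2$ the best constant is at least of order $(\log n)^{1/3}$ at $p=3$, equals $n^{1/3-1/p+o(1)}$ for $3<p<\infty$, and has exact order $n^{1/3}$ in the operator norm. The lower bounds come from an example on a toroidal grid graph.

## 1 Introduction

There are two standard ways to compare the spectral data of normal matrices $M$ and $\widetilde M$:

1. One may work with the two eigenbases directly, as in the Hoffman–Wielandt theorem [13], the bounds of Bhatia, Davis and McIntosh [4], and Bhattacharya's bounds on invariant subspaces [1].
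2. One may deform $M$ into $\widetilde M$ and follow the eigenvalues and eigenvectors along the way.

The difficulty with the second method is that the straight segment leaves the set of normal matrices. It can still be used to count eigenvalues, as in Lemma 7 of [1], but estimates for normal matrices cannot be integrated along it. Bhatia [2] showed that the length of any *normal* path bounds the displacement of the eigenvalues, and Bhatia and Holbrook [5] studied when such a path can be as short as the segment. This raises the question of how much longer it must be in general (see the survey [3]).

The question is equally natural for several commuting normal matrices. There, Loring and Vides [17] proved local connectivity with constants depending on $n$, building on the homotopy lemma of [6].

In this paper we determine, for every number of normal matrices and every Schatten exponent $p>1$, whether the answer is independent of $n$.

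**Definition 1 (Notations).** We write $s_1(X)\ge s_2(X)\ge\cdots$ for the singular values of $X$, padded with zeros. The Schatten norm is $\|X\|_p$, and $\|X\|=\|X\|_\infty$ is the operator norm. The symbol $\mathcal N$ denotes an arbitrary unitarily invariant norm. The norm of a tuple is the largest norm of its components.

Let $\mathcal C_{n,d}$ be the set of $d$-tuples of commuting Hermitian matrices in $\mathbb C^{n\times n}$. Real and imaginary parts identify $m$ commuting normal matrices with a point of $\mathcal C_{n,2m}$. Define
$$\kappa_{p,d}(n)=\sup_{\mathbf M\ne\widetilde{\mathbf M}}\ \inf_{\mathbf M(\cdot)}\ \frac{\int_0^1\|\dot{\mathbf M}(t)\|_p\,dt}{\|\widetilde{\mathbf M}-\mathbf M\|_p},$$
where the infimum is over Lipschitz paths in $\mathcal C_{n,d}$ from $\mathbf M$ to $\widetilde{\mathbf M}$. Constants $c,C>0$ may change from line to line. They may depend on $d$ and on the exponents, but never on $n$ or on the matrices.

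Our main result is the following.

**Theorem.** *Let $m\ge1$ and $1<p\le\infty$. Then $\sup_n\kappa_{p,2m}(n)<\infty$ if and only if $m=1$ or $p<3$. If $m\ge2$, then for every $\varepsilon>0$,*
$$\begin{aligned}
c(\log n)^{1/3}&\le\kappa_{3,2m}(n)\le C_\varepsilon n^{\varepsilon},\\
c\,n^{1/3-1/p}&\le\kappa_{p,2m}(n)\le C_\varepsilon n^{1/3-1/p+\varepsilon}\qquad(3<p<\infty),\\
c\,n^{1/3}&\le\kappa_{\infty,2m}(n)\le C n^{1/3}.
\end{aligned}$$

We do not decide the case $p=1$, nor the case of three Hermitian matrices with $p\ge3$.

The paper is organized as follows.

1. Section 2 collects estimates for matrices whose rows and columns are placed at points of $\mathbb R^d$. It also shows that all but a fraction $O(L^{-3})$ of these points can be pushed onto a two-dimensional grid of relative scale $L$. This is the source of the exponent 3.

2. Section 3 proves the upper bounds (**Proposition 1**). We factor the change of eigenbasis into a permutation and a product of rotations, in which rotations of longer range have smaller effective rank. The rotations of all scales are then performed simultaneously. The cutting argument in Lemma 4 follows the strategy used for quantum walks and cellular automata in [11, 10]. It also uses the idea of diagonalizing position within the range of a projection [15].

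3. Section 4 proves the lower bounds (**Proposition 2**). We use the winding number by which Exel and Loring [8] explained Voiculescu's almost commuting unitaries [19], together with an averaging device familiar from Sobolev maps [12].

   In the operator norm we obtain uniformly bounded commuting pairs of normal matrices that are arbitrarily close, yet cannot be joined inside a ball of fixed radius. Dimension-independent local connectivity of certain sets of commuting tuples is announced in the preprint [18]. Our example shows that it fails for the set of all commuting pairs of normal contractions.

## 2 Preliminaries

### 2.1 Averaged Norms

For an integer $r\ge1$ and $q\ge1$, put
$$N_{r,q}(X)=\Big(\frac1r\sum_{i\le r}s_i(X)^q\Big)^{1/q},\qquad N_r=N_{r,1}.$$
These are unitarily invariant norms, and they are non-increasing in $r$. For $q\le u\le\infty$,
$$s_r(X)\le N_r(X)\le N_{r,q}(X)\le r^{-1/u}\|X\|_u,\qquad N_r(X)\le\frac{\operatorname{rank}X}{r}\,\|X\|.\tag{1}$$
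Hardy's inequality gives
$$\sum_{r\ge1}N_{r,q}(X)^p\le C\|X\|_p^p\qquad(q<p<\infty).\tag{2}$$
Separating the first $r-1$ terms of a singular value decomposition gives
$$X=X^{\rm hi}+X^{\rm lo},\qquad\|X^{\rm hi}\|_q\le r^{1/q}N_{r,q}(X),\qquad\|X^{\rm lo}\|\le N_{r,q}(X).\tag{3}$$
Here $\|X^{\rm lo}\|_q\le\|X\|_q$, and $X^{\rm hi}=0$ if $r=1$.

The next lemma is a standard real interpolation estimate.

**Lemma 1.** *Let $1\le q<p<\bar q<\infty$, let $R\ge2$ be an integer, and let $r_j=R^{J-j}$ for $0\le j\le J$, with $r_0\ge n$. Suppose $X_j\in\mathbb C^{n\times n}$ satisfy $\|X_j\|_u\le e_jr_j^{1/u-1/p}$ for $u=q,\bar q$. Then $\|\sum_jX_j\|_p^p\le C_R\sum_je_j^p$.*

*Proof.* Let $X=\sum_jX_j$ and $\alpha=\min(1/q-1/p,\ 1/p-1/\bar q)$. By (1),
$$s_{2r_j-1}(X)\le r_j^{-1/\bar q}\sum_{i\le j}\|X_i\|_{\bar q}+r_j^{-1/q}\sum_{i>j}\|X_i\|_q\le r_j^{-1/p}\sum_iR^{-\alpha|i-j|}e_i.$$
Now use $\|X\|_p^p\le2R\sum_jr_j\,s_{2r_j-1}(X)^p$ and Young's convolution inequality. ∎

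We use two published results.

* **Nearest unitary** [9]. A unitary polar factor of $X$ minimizes $\mathcal N(X-W)$ over all unitaries $W$.
* **Lin's theorem** [16], in the form due to Kachkovskiy and Safarov [14, (1.3)]. For Hermitian matrices $X,Y$ there are commuting Hermitian $X',Y'$ with $\|X-X'\|+\|Y-Y'\|\le C\|[X,Y]\|^{1/2}$, where $C$ is absolute.

### 2.2 Matrices Placed on Point Configurations

**Definition 2.** A *configuration* is a list $a=(a_1,\dots,a_n)$ of points of $\mathbb R^d$, with distances measured in the maximum norm. A matrix $T$ is *on* $(a,b)$ if its rows are placed at $a$ and its columns at $b$.

1. We set $(\partial_kT)_{ij}=(a_{ik}-b_{jk})T_{ij}$ and $\partial T=(\partial_1T,\dots,\partial_dT)$.
2. The matrix $T$ has *range* $\tau$ if $T_{ij}=0$ whenever $|a_i-b_j|>\tau$.
3. A *layer of size $\tau$* for $a$ is a unitary on $(a,a)$ that is block diagonal for a partition of the indices into sets of diameter at most $\tau$.
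4. A *partial permutation* is a $0$–$1$ matrix with at most one $1$ in each row and each column.

The map $\partial$ obeys the Leibniz rule, and ranges add under multiplication. A layer $G$ of size $\tau$ equals $e^{iH}$ for a Hermitian $H$ of range $\tau$, with $\|H\|\le\pi$ and $\operatorname{rank}H=\operatorname{rank}(G-I)$.

For a function $\mu$ on $\mathbb R^d$, put $\mu[T]_{ij}=\mu(a_i-b_j)T_{ij}$. We use the **Mikhlin theorem for Schur multipliers**, in the following special case of the main theorem of [7]. If $\mu$ is smooth and $|x|^{|\alpha|}|D^\alpha\mu(x)|\le1$ for $|\alpha|\le d+1$, then
$$\|\mu[T]\|_u\le C\|T\|_u\qquad(1<u<\infty).$$

Fix a smooth function $\varphi$ supported in $[-1,1]^d$ and equal to $1$ on $[-\frac12,\frac12]^d$. For a matrix $T$ and a $d$-tuple $W$, define
$$\Phi_\tau T=\varphi(\cdot/\tau)[T],\qquad\Psi_\tau W=\sum_k\psi_k[W_k],\qquad\psi_k(x)=\frac{(1-\varphi(x/\tau))\,x_k}{x_1^2+\dots+x_d^2}.$$

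**Lemma 2.**

1. *We have $T=\Phi_\tau T+\Psi_\tau\partial T$, and $\Phi_\tau T$ has range $\tau$. Moreover $\mathcal N(\Phi_\tau T)\le C\mathcal N(T)$ and $\mathcal N(\Psi_\tau W)\le C\tau^{-1}\mathcal N(W)$.*
2. *If $T$ has range $\tau$, then $\mathcal N(\partial T)\le C\tau\mathcal N(T)$.*
3. *For $1<u<\infty$, $\|\partial\Psi_\tau W\|_u\le C\|W\|_u$.*
4. *If $S$ is Hermitian on $(a,a)$, then $\mathcal N(\partial e^{isS})\le|s|\,\mathcal N(\partial S)$. Also $\mathcal N(\partial g(S))\le C_g\,\mathcal N(\partial S)$ for $g\in C_c^\infty(\mathbb R)$.*

*Proof.* Rescale so that $\tau=1$. The multiplier $e^{i\xi\cdot x}$ multiplies $T$ on both sides by diagonal unitaries. Hence every multiplier with integrable Fourier transform is bounded for $\mathcal N$. This applies to $\varphi$ and to $x_k\varphi(x/2)$. It also applies to $\psi_k$, whose smooth dyadic piece at $|x|\sim2^j$ has a Fourier transform of $L^1$ norm $O(2^{-j})$. Parts 1 and 2 follow.

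Part 3 is the Mikhlin theorem for $x_l\psi_k(x)$. Part 4 follows from $\partial e^{isS}=i\int_0^se^{itS}(\partial S)e^{i(s-t)S}dt$ and Fourier inversion. ∎

### 2.3 A Geometric Lemma

Let $\mathcal K_j$ be the set of points of $\mathbb R^d$ with at most $j$ non-integer coordinates.

**Lemma 3.** *Given $w>0$, an integer $L\ge1$ and $n$ points of $\mathbb R^d$, there is a map $\chi:\mathbb R^d\to\mathbb R^d$ such that*
$$|\chi(x)-\chi(y)|\le|x-y|/w,\qquad|x-y|\le Lw\,(|\chi(x)-\chi(y)|+1),$$
*and at most $\binom d3n/L^3$ of the points are mapped outside $\mathcal K_2$.*

*Proof.* Let $h(x)=\min(x/w,1)$ on $[0,Lw]$, extended by $h(x+Lw)=h(x)+1$. Put $\chi(x)_k=h(x_k+\theta_k)$, with independent $\theta_k$ uniform on $[0,Lw]$. Both inequalities hold for every $\theta$. The coordinates of $\chi(x)$ are non-integer independently, each with probability $1/L$. So the expected number of exceptional points is at most $\binom d3n/L^3$. ∎

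## 3 Results on Path Length Upper Bounds

Throughout this section, $\gamma=0$ if $d\le2$ and $\gamma=1/3$ if $d\ge3$.

### 3.1 Factorization of a Unitary over a Two-dimensional Grid

**Lemma 4.** *For all $c_0,\varepsilon>0$ there is $\delta>0$, independent of $n$ and $r$, with the following property. Let $a,b$ be configurations in $\mathcal K_2$, and let $U$ be a unitary on $(a,b)$. Suppose that $N_r(U-T)\le\delta$ for some $T$ of range $\delta$ with $\|T\|\le c_0$. Then*
$$N_r(U-GDG')\le\varepsilon,$$
*where $G$ is a product of $2d+1$ layers of size $3$ for $a$, $G'$ is a layer of size $3$ for $b$, and $D$ is a partial permutation of range $2$.*

*Proof.* Suppose there is a sequence of counterexamples with $\delta\to0$. All objects below, including $n$ and $r$, vary along this sequence.

For sequences of matrices bounded in operator norm, write $X\approx Y$ if $N_r(X-Y)\to0$. This relation respects sums, products and adjoints, and $XX^\dagger\approx0$ implies $X\approx0$. If $X$ is Hermitian and $X^2\approx X$, then $X\approx\mathbf 1_{(1/2,\infty)}(X)$, because $|\mathbf 1_{(1/2,\infty)}(x)-x|\le2|x^2-x|$. We call this *rounding*.

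Call $X$ *local* if $X\approx X'$ for a bounded sequence $X'$ whose range tends to $0$. Thus $U$ is local. Products and adjoints of local matrices are local. By Lemma 2.1, a bounded sequence with $\|\partial X\|\to0$ is local.

**Step A.** *Let $Q$ be a local projection on a configuration in $\mathcal K_1$. Then $W^\dagger QW\approx D$ for a diagonal projection $D$ and a local unitary $W$ that is a product of two layers of size $1$.*

Take a Hermitian $Q_0\approx Q$ of range $\eta\to0$. Partition the indices according to the vertex or open unit edge of $\mathcal K_1$ on which they lie. Let $Q_1$ be the block diagonal part of $Q_0$.

On an edge $e$, let $X_e$ be the diagonal matrix of the varying coordinate. Lemma 2.2 gives $\|[X_e,Q_{1,e}]\|\le C\eta$. By Lin's theorem there are commuting Hermitian $X',Q'$ within $C\sqrt\eta$ of $X_e,Q_{1,e}$. Diagonalize them jointly by a unitary $W_e$. By Weyl's eigenvalue inequality, its columns can be ordered so that $\|W_e^\dagger X'W_e-X_e\|\le C\sqrt\eta$. On each vertex block, simply diagonalize $Q_1$.

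The direct sum $W_1$ of these unitaries is a layer of size $1$. It satisfies $\|\partial W_1\|\le C\sqrt\eta$, so it is local. Also $W_1^\dagger Q_1W_1\approx D_1$ for a real diagonal $D_1$.

The matrix $Q_0-Q_1$ has range $\eta$, and it is supported on indices within $\eta$ of a vertex. Since $W_1$ is local, $W_1^\dagger(Q_0-Q_1)W_1\approx Y$, where $Y$ is Hermitian, has range $\eta'\to0$, and is supported within $\eta'$ of the vertices. Thus $D_1+Y$ is block diagonal, and its blocks are singletons and the $\eta'$-neighbourhoods of vertices. Diagonalize it by a layer $W_2$ of size $2\eta'$, put $W=W_1W_2$, and round.

**Step B.** *Let $U$ be a local unitary on configurations $(a,b)$ in $\mathcal K_2$. Then the first coordinates can be changed to integers, each by at most $1$, so that $W^\dagger U$ is local for the new configurations $(a',b')$. Here $W$ is a product of two layers.*

Take $T\approx U$ of range $\eta\to0$, with $\eta<1/8$. Write $\{x\}$ for the fractional part. Define three diagonal projections:

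* $E$ projects onto the rows with $\{a_{i1}\}\in[\frac14,\frac34]$;
* $P_a$ projects onto the rows with $\{a_{i1}\}\ge\frac12$;
* $P$ projects onto the columns with $\{b_{j1}\}\ge\frac12$.

Suppose $T_{ij}T_{i'j}\ne0$, with $i$ outside $E$ and $i'$ in $E$. Then $a_{i1}$ and $b_{j1}$ are within $2\eta$ of the same point of $\mathbb Z\pm\frac14$, so $P_{jj}=(P_a)_{ii}$. Consequently
$$(I-E)TPT^\dagger E=P_a(I-E)TT^\dagger E\approx0.$$
So $EUPU^\dagger E$ rounds to a local projection $Q$ on the indices of $E$.

On these indices replace $a_{i1}$ by $\lfloor a_{i1}\rfloor$, and call the resulting configuration $\hat a$. It lies in $\mathcal K_1$, and $Q$ is still local for it. Step A gives $W$ and a diagonal projection $D\le E$ with $W^\dagger QW\approx D$. Extend $W$ by the identity. Then
$$(E-D)W^\dagger UP\approx0,\qquad DW^\dagger U(I-P)\approx0.\tag{4}$$

Set $b'_{j1}=\lfloor b_{j1}\rfloor+P_{jj}$. For $i$ in $E$ set $a'_{i1}=\lfloor a_{i1}\rfloor+D_{ii}$. For the other $i$, let $a'_{i1}$ be the integer nearest to $a_{i1}$. Then $(I-E)T$ has range $\eta$ on $(a',b')$.

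Since $W$ is local for $\hat a$, we have $EW^\dagger U\approx T'$, where the non-zero entries of $T'$ satisfy $\lfloor a_{i1}\rfloor=\lfloor b_{j1}\rfloor$, and $|a_{ik}-b_{jk}|=o(1)$ for $k\ne1$. By (4),
$$T'\approx DT'P+(E-D)T'(I-P).$$
The non-zero entries of the right side also satisfy $a'_{i1}=b'_{j1}$. Hence $W^\dagger U$ is local on $(a',b')$.

**Step C.** Apply Step B to each coordinate in turn. Every configuration that occurs is within distance $1$ of the original one, so the $2d$ layers have size $3$ for the original $a$.

At the end all points lie in $\mathbb Z^d$. The remaining unitary is therefore $\approx T''$, where $T''$ has range $0$. Take a singular value decomposition of each rectangular block of $T''$. This gives $T''=G_0D\Sigma G'$, where $\Sigma\ge0$ is diagonal. For the original configurations, $G_0$ and $G'$ are layers of size $2$, and $D$ is a partial permutation of range $2$. We may take $D^\dagger D$ to be the support projection of $\Sigma$.

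Since $T''^\dagger T''\approx I$, we have $\Sigma^2\approx I$, and hence $\Sigma\approx I$. Thus $U\approx GDG'$, a contradiction. ∎

### 3.2 Reduction of the Rank at a Single Scale

We next treat arbitrary configurations. We start with a unitary that differs from a permutation in roughly $\rho$ dimensions, and reduce this number to $r$. In Lemmas 5 and 6, $r$ is an integer with $1\le r\le\rho$, and
$$\Lambda=(\rho/r)^\gamma.$$

**Lemma 5.** *Let $1<q<\infty$, and let $U=D+F$ be a unitary on $(a,b)$. Suppose that $D$ is a partial permutation of range $1$, that $\|F\|_q\le\rho^{1/q}$, and that $N_r(\partial U)\le1$. Then*
$$N_r(U-GD'G')\le\tfrac12,$$
*where $G,G'$ are products of at most $2d+2$ layers of size $C\Lambda$, and $D'$ is a partial permutation of range $C\Lambda$. Each layer differs from $I$, and $D'$ differs from $D$, by a matrix of rank at most $C\rho$.*

*Proof.* Let $\delta\in(0,1)$ be a small constant, to be fixed below, and put $\tau=1/\delta$. The constants in $O(\delta)$ do not depend on $\delta$, while those written $C$ may.

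Renumber the columns so that $D$ is a diagonal projection. Since $F$ is isometric on $\ker D$, we have $\operatorname{rank}(I-D)\le\rho$. Put $F_\tau=\Phi_\tau F$ and $T=D+F_\tau$. As $\|F\|\le2$ and $N_r(\partial F)\le2$, Lemma 2.1 gives $N_r(U-T)=O(\delta)$ and $\|T\|\le c_0$, with $c_0$ independent of $\delta$.

*Reduction to dimension $C\rho$.* Group the indices of $D$ according to the cube of side $\tau$ that contains $a_i$. Let $E_z$, $z\in\mathbb Z^d$, be the corresponding projections. For $z$ in a fixed class modulo $5$, the matrices $F_\tau E_z$ occupy disjoint rows and disjoint columns. So do the matrices $E_zF_\tau$. Since $\|F_\tau\|_q^q\le C\rho$, all these matrices together have at most $C\rho$ singular values above $\delta$.

Let $R_z\le E_z$ project onto the span of the corresponding right singular vectors of $F_\tau E_z$ and left singular vectors of $E_zF_\tau$. The projection $P=\sum_z(E_z-R_z)\le D$ satisfies
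$$\operatorname{rank}(I-P)\le C\rho,\qquad\|F_\tau P\|\le5^d\delta,\qquad\|PF_\tau\|\le5^d\delta.$$

Within each $E_z$, rotate $R_z$ onto a coordinate projection by a unitary that acts on at most $2\operatorname{rank}R_z$ dimensions. This gives a layer $G_0$ of size $\tau+2$ for both $a$ and $b$, which commutes with $D$. After conjugating by $G_0$, we may assume that $P$ is diagonal and that $T$ has range $7\tau$.

We have $N_r(UP-P)+N_r(PU-P)=O(\delta)$. Let $T_1$ be the compression of $T$ to the range of $I-P$. Let $U_1$ be a unitary polar factor of the corresponding compression of $U$. The nearest unitary property gives
$$N_r\big(U-(P\oplus U_1)\big)=O(\delta),\qquad N_r(U_1-T_1)=O(\delta).$$

*Passage to the grid.* Apply Lemma 3, with $w=7\tau/\delta$, to the at most $C\rho$ points carrying the rows and columns of $U_1$. We can choose $L\le C\Lambda$ so that at most $\delta r$ points are mapped outside $\mathcal K_2$. For $d\le2$ we take $L=1$.

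Move the exceptional images to nearest lattice points, and set their rows and columns in $T_1$ to zero. By (1), this changes $T_1$ by $O(\delta)$ in $N_r$. For the new configurations, $T_1$ has range $\delta$.

For small enough $\delta$, Lemma 4 applies to $U_1$ with $\varepsilon=1/4$, and the total error is at most $1/2$. In the original configurations, the resulting layers have size at most $5Lw\le C\Lambda$, and the partial permutation has range at most $5Lw$. Extend all of them by the identity on the range of $P$, and restore $G_0$. ∎

The error $1/2$ would accumulate if Lemma 5 were iterated. The next lemma absorbs it into one more rotation.

**Lemma 6.** *Let $1<q<\bar q<\infty$. Let $U=D+F$ be a unitary on $(a,b)$, where $D$ is a partial permutation of range $1$ and*
$$\|F\|_q+\|\partial F\|_q\le\rho^{1/q},\qquad N_{r,q}(\partial U)\le1.$$
*Then $U=G(D'+F')G'$, with the following properties.*

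1. *Each of $G,G'$ is a product of at most $2d+3$ factors $e^{iH}$, with $H$ Hermitian on $(a,a)$ and $(b,b)$ respectively, and*
$$\|H\|\le\pi,\qquad\|H\|_q\le C\rho^{1/q},\qquad\|\partial H\|_u\le C\Lambda\rho^{1/u}\quad(u=q,\bar q).$$
2. *$D'$ is a partial permutation of range $C\Lambda$, and $\operatorname{rank}(D'-D)\le C\rho$.*
3. *$\|F'\|_q+\Lambda^{-1}\|\partial F'\|_q\le C_1r^{1/q}$, for a constant $C_1\ge2$.*
4. *If $r=1$, then $F'=0$, and $\|\partial H\|\le C\Lambda$ for every $H$.*

*Proof.* Take $G,D',G'$ from Lemma 5. By Lemma 2.2, the logarithms of the layers satisfy the bounds in parts 1 and 4. Put
$$U_1=G^\dagger UG'^\dagger,\qquad Z=U_1D'^\dagger.$$
Then $Z-I=(G^\dagger DG'^\dagger D'^\dagger-I)+G^\dagger FG'^\dagger D'^\dagger$. The first term has range $C\Lambda$ and rank at most $C\rho$. The Leibniz rule therefore gives
$$\|Z-I\|_q+\Lambda^{-1}\|\partial Z\|_q\le C\rho^{1/q},\qquad N_{r,q}(\partial U_1)+N_{r,q}(\partial Z)\le C\Lambda.\tag{5}$$

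*An inverse Cayley transform modulo small rank.* Write $X\equiv Y$ if $\operatorname{rank}(X-Y)\le C(r-1)$.

We have $s_r(U_1-D')\le\frac12$. In particular $\dim\ker D'\le r-1$, so $D'\equiv\Pi$ for a permutation matrix $\Pi$. The unitary $U_1\Pi^\dagger$ has at most $2(r-1)$ eigenvalues at distance more than $\frac12$ from $1$. Replacing them by $1$ gives a unitary $Z_0\equiv Z$ with $\|Z_0-I\|\le\frac12$.

Let $X=I+Z$. All but $C(r-1)$ of its singular values lie in $[1,2]$. Fix a real $g\in C_c^\infty(\mathbb R)$ with $g(x)=1/x$ on $[1,4]$, and put
$$Y=g(X^\dagger X)X^\dagger,\qquad S=\operatorname{Re}\big(i(I-Z)Y\big),$$
where $\operatorname{Re}$ denotes the Hermitian part. Then $YX\equiv I$, so $Y\equiv(I+Z_0)^{-1}$ and $S\equiv i(I-Z_0)(I+Z_0)^{-1}$. Hence the Cayley transform $\mathsf c(S)=2(I-iS)^{-1}-I$ satisfies $\mathsf c(S)\equiv Z_0\equiv Z$.

Lemma 2.4 gives $\mathcal N(\partial S)\le C\mathcal N(\partial Z)$. Thus, by (5),
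$$\|S\|\le C,\qquad\|S\|_q+\Lambda^{-1}\|\partial S\|_q\le C\rho^{1/q},\qquad N_{r,q}(\partial S)\le C\Lambda.$$

*Removal of the large singular values of $\partial S$.* Split each component as in (3), so that $\partial S=W^{\rm hi}+W^{\rm lo}$. Put
$$E_1=\operatorname{Re}\Psi_\Lambda W^{\rm hi},\qquad S_0=S-E_1=\operatorname{Re}\big(\Phi_\Lambda S+\Psi_\Lambda W^{\rm lo}\big).$$
For $q\le u\le\infty$ we have $\|S\|_u+\Lambda^{-1}\|W^{\rm lo}\|_u\le C\rho^{1/u}$, by interpolation between the two endpoints. Lemma 2 then gives
$$\|S_0\|\le C,\qquad\|S_0\|_q\le C\rho^{1/q},\qquad\|\partial S_0\|_u\le C\Lambda\rho^{1/u}\quad(u=q,\bar q).$$
So $H=2\arctan S_0$ satisfies part 1, and $e^{iH}=\mathsf c(S_0)$. Append this factor to $G$.

Lemma 2 also shows that $E=E_1$ satisfies
$$\|E\|\le C,\qquad\|E\|_q+\Lambda^{-1}\|\partial E\|_q\le Cr^{1/q}.\tag{6}$$
The matrix $E_2=U_1-\mathsf c(S)D'$ satisfies (6) as well. Indeed $E_2\equiv0$, hence $\partial_kE_2\equiv0$ for each $k$, and $N_{r,q}(\partial E_2)\le C\Lambda$.

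*The remainder.* By the resolvent identity,
$$F'=\mathsf c(S_0)^\dagger U_1-D'=\mathsf c(S_0)^\dagger\Big(E_2+2i(I-iS)^{-1}E_1(I-iS_0)^{-1}D'\Big).$$
By (6), $N_{r,q}(\partial S_0)\le C\Lambda$. So every matrix factor $X$ here, other than $E_1$ and $E_2$, is a contraction with $N_{r,q}(\partial X)\le C\Lambda$. For any contraction $X'$, (3) and (6) give
$$\|(\partial X)X'E\|_q\le N_{r,q}(\partial X)\big(\|E\|_q+r^{1/q}\|E\|\big)\le C\Lambda r^{1/q},$$
and the same holds in the reverse order. The Leibniz rule now proves part 3.

If $r=1$, then $E_1=E_2=0$ and $S_0=S$. Since $N_{1,q}$ is the operator norm, part 4 follows. ∎

### 3.3 Construction of a Short Path

**Proposition 1.**

1. *If $d\le2$ and $1<p\le\infty$, or if $d$ is arbitrary and $1<p<3$, then $\kappa_{p,d}(n)\le C$.*
2. *For every $d$, $\kappa_{\infty,d}(n)\le Cn^{1/3}$. For $3\le p<\infty$ and $\varepsilon>0$, $\kappa_{p,d}(n)\le C_\varepsilon n^{1/3-1/p+\varepsilon}$.*

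*Proof.* After a change of basis the two tuples are $A$ and $UBU^\dagger$, where $A,B$ are diagonal and $U$ is unitary. Let $a,b$ be their lists of joint eigenvalues. Then $V=\partial U=AU-UB$ has the same singular values as $A-UBU^\dagger$. We may assume $V\ne0$.

First suppose that $\gamma<1/p<1$.

*Choice of scales.* Choose $q\in(1,p)$, and choose $\bar q<\infty$ with $\gamma+2/\bar q<1/p$. Let $R$ be a large integer, and let $r_j=R^{J-j}$ for $0\le j\le J$, with $r_0\ge n$. Put
$$e_j=2\sum_{i=0}^J2^{-|i-j|}\,r_i^{1/p}N_{r_i,q}(V),\qquad t_j=e_jr_j^{-1/p},\qquad\rho_j=C_1^qRr_j.$$
Then
$$N_{r_j,q}(V)\le\tfrac12t_j,\qquad t_{j+1}\ge\tfrac12R^{1/p}t_j,\qquad\sum_je_j^p\le C\|V\|_p^p.\tag{7}$$
The last inequality follows from (2) and Young's inequality, since $r_jN_{r_j,q}^p\le2\sum_{r_j/2<r\le r_j}N_{r,q}^p$.

*Factorization.* We construct unitaries $U_j=D_j+F_j$, where $D_j$ is a partial permutation of range $t_j$ and
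$$\|F_j\|_q+t_j^{-1}\|\partial F_j\|_q\le\rho_j^{1/q},\qquad N_{r_j,q}(\partial U_j)\le t_j.\tag{8}$$
Since $r_0\ge n$, we may start with $U_0=U$ and $D_0=0$.

At stage $j$, divide the configurations by $t_j$ and apply Lemma 6 with $r=r_j$ and $\rho=\rho_j$. This gives $U_j=G_jU_{j+1}G_j'$, with $\Lambda\le CR^\gamma$. Let $j<J$. For large $R$, (7) gives $C\Lambda t_j\le t_{j+1}$. So $D_{j+1}$ has range $t_{j+1}$. The first inequality in (8) holds for $j+1$ because $C_1r_j^{1/q}=\rho_{j+1}^{1/q}$.

For the second inequality, note that $t_ir_i^{1/\bar q}$ grows at each stage by a factor of at least $\frac12R^{1/p-1/\bar q}\ge2$. Summing over all generators of stages at most $j$ gives
$$\sum_H\|\partial H\|_{\bar q}\le CR^{\gamma+1/\bar q}\,t_jr_j^{1/\bar q}.\tag{9}$$
By (1), (7) and Lemma 2.4,
$$N_{r_{j+1},q}(\partial U_{j+1})\le N_{r_{j+1},q}(V)+r_{j+1}^{-1/\bar q}\sum_H\|\partial H\|_{\bar q}\le\Big(\tfrac12+CR^{\gamma+2/\bar q-1/p}\Big)t_{j+1}.$$
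This is at most $t_{j+1}$ for large $R$. We now fix $R$ and allow constants to depend on it.

Since $r_J=1$, the last unitary $U_{J+1}=D_{J+1}$ is a permutation matrix $\Pi$. Thus
$$U=G\Pi G',\qquad G=G_0\cdots G_J,\qquad G'=G_J'\cdots G_0'.$$
The path will have three legs:
$$A\ \longrightarrow\ GAG^\dagger\ \longrightarrow\ G\Pi B\Pi^\dagger G^\dagger\ \longrightarrow\ UBU^\dagger.\tag{10}$$

*The middle leg.* The tuples $A$ and $\Pi B\Pi^\dagger$ are both diagonal. So the straight segment lies in $\mathcal C_{n,d}$, and its length is $\|\partial\Pi\|_p$. We have $\partial\Pi=\sum_j\partial(D_{j+1}-D_j)$. Each component of the $j$-th term has rank at most $Cr_j$ and norm at most $Ct_j$. Lemma 1 and (7) give $\|\partial\Pi\|_p\le C\|V\|_p$.

*The outer legs.* Write $G=e^{iH_1}e^{iH_2}\cdots$, where the stages are non-decreasing from left to right. Put $G(s)=e^{isH_1}e^{isH_2}\cdots$. The path $G\,G(s)^\dagger A\,G(s)\,G^\dagger$ joins $GAG^\dagger$ to $A$ in $\mathcal C_{n,d}$. Its speed is
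$$\big\|\partial\big(\dot G(s)G(s)^\dagger\big)\big\|_p=\Big\|\sum_l\partial(W_lH_lW_l^\dagger)\Big\|_p,\qquad W_l=e^{isH_1}\cdots e^{isH_{l-1}}.\tag{11}$$

Suppose $H_l$ belongs to stage $j$. Then $W_l$ involves only stages at most $j$, so (9) gives $\|\partial W_l\|_{\bar q}\le Ct_jr_j^{1/\bar q}$. Also $\|H_l\|_u\le Cr_j^{1/u}$ for all $q\le u\le\infty$. The Leibniz rule and Hölder's inequality yield
$$\|\partial(W_lH_lW_l^\dagger)\|_u\le Ct_jr_j^{1/u}=Ce_jr_j^{1/u-1/p}\qquad(u=q,\bar q).$$
Each stage has at most $2d+3$ factors, so Lemma 1 bounds (11) by $C\|V\|_p$.

The same argument, applied to $B$ and $G'^\dagger$, joins $B$ to $G'^\dagger BG'$. Conjugating that path by $U$ gives the third leg. This proves part 1 for finite $p$.

*The operator norm.* Normalize so that $\|V\|=1$. Apply Lemma 6 once, with $D=0$, $q=2$, $\bar q=4$, $r=1$ and $\rho=4n$. This gives $U=G\Pi G'$ with a bounded number of factors, and $\|\partial H\|,\|\partial\Pi\|\le Cn^\gamma$. By (11), the path (10) has length at most $Cn^\gamma$.

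*The remaining exponents.* For $3\le p<\infty$, use the path constructed for some $p_0<3$. Its $p$-length is at most its $p_0$-length, and this is at most $C\|V\|_{p_0}\le Cn^{1/p_0-1/p}\|V\|_p$. Take $p_0$ close to $3$. ∎

## 4 Lower Bounds from an Example on a Toroidal Grid Graph

In this section $d=4$, which corresponds to two commuting normal matrices.

### 4.1 Computation of a Winding Number

Let $L$ be a large power of $2$. On $\ell^2(\mathbb Z_L^3)$, let $z_k$ be multiplication by $e^{2\pi ix_k/L}$. Let $u_k$ be the cyclic shift in direction $k$, oriented so that $u_kz_k=e^{2\pi i/L}z_ku_k$. We regard $\mathbb T$ as the unit circle, and write $z^K=(z_1^K,z_2^K,z_3^K)$.

Let $K$ divide $L$, and put $\hbar=2\pi K/L$. For fixed smooth functions $g,h$ on $\mathbb T^3$, expansion in Fourier series gives
$$[h(u),g(z^K)]=-i\hbar\sum_kh_k(u)\,g_k(z^K)+O(\hbar^2)\tag{12}$$
in operator norm. Here $h_k$ and $g_k$ denote derivatives with respect to the $k$-th angle.

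Fix a smooth map $\mathbf n:\mathbb T^2\to S^2$ of degree one. Put $\Sigma=\mathbf n\cdot\boldsymbol\sigma$, where $\boldsymbol\sigma$ is the triple of Pauli matrices. Fix a smooth embedding $\iota:\mathbb T^3\to\mathbb R^4$. On $\ell^2(\mathbb Z_L^3)\otimes\mathbb C^2$, define
$$P=\tfrac12\big(I+\Sigma(u_2,u_3)\big),\qquad U=u_1P+(I-P),\qquad\mathbf M=\iota(z),\qquad\widetilde{\mathbf M}=U\mathbf MU^\dagger.$$
Both tuples lie in $\mathcal C_{n,4}$, with $n=2L^3$. By (12),
$$\|\widetilde{\mathbf M}-\mathbf M\|_p\le CL^{3/p-1}.\tag{13}$$

Let $\mathbb H\subset\mathbb C^{2\times2}$ be the real span of $SU(2)$. Every non-zero $x\in\mathbb H$ is a positive number $|x|$ times an element of $SU(2)$. Choose $f\in C_c^\infty(\mathbb C^3;\mathbb H)$ such that
$$f(w)=\operatorname{Re}w_1+i\,(\operatorname{Im}w_1)\,\Sigma(w_2,w_3)\in SU(2)\qquad(w\in\mathbb T^3).$$
Choose $\zeta_k\in C_c^\infty(\mathbb R^4)$ with $|\zeta_k|\le1$ and $\zeta_k(\iota(w))=w_k$. Put $f_K=f(\zeta_1^K,\zeta_2^K,\zeta_3^K)$.

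For $A\in\mathcal C_{n,4}$, the matrix $f_K(A)$ acts on $\mathbb C^n\otimes\mathbb C^2$, with a new factor $\mathbb C^2$. In a joint eigenbasis of $A$, it is a direct sum of $n$ elements of $\mathbb H$.

By Fourier inversion, a smooth compactly supported function of a commuting Hermitian tuple is Lipschitz in every unitarily invariant norm. The $K$-th power is $K$-Lipschitz on contractions. Therefore
$$N_{r,q}\big(f_K(A)-f_K(B)\big)\le CK\,N_{r,q}(A-B)\qquad(A,B\in\mathcal C_{n,4}).\tag{14}$$

**Lemma 7.** *If $K$ divides $L$ and $K\le cL$, then the unitary $f_K(\mathbf M)^\dagger f_K(\widetilde{\mathbf M})$ is within $O(\hbar)$ of $I$, and its principal logarithm satisfies*
$$\big|\operatorname{tr}\log\big(f_K(\mathbf M)^\dagger f_K(\widetilde{\mathbf M})\big)\big|\ge2\pi K^3.$$

*Proof.* The first assertion follows from (13) and (14).

Let $\Gamma=\Sigma(z_2^K,z_3^K)$, acting on the new factor $\mathbb C^2$. For the moment omit the first lattice direction, on which $P$ and $\Gamma$ act trivially. Let $S=P\Gamma P$, regarded as acting on the range of $P$. By (12), with subscripts again denoting angular derivatives,
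$$P-S^2=-P[P,\Gamma]^2P=\hbar^2\sum_{k,l\in\{2,3\}}PP_kP_lP\ \Gamma_k\Gamma_l+O(\hbar^3).$$
Hence $\operatorname{sgn}S=S+\frac12S(P-S^2)+O(\hbar^4)$. Also $\operatorname{tr}S=0$, because $\Sigma$ is traceless.

Write $\langle\cdot\rangle$ for the mean over $\mathbb T^2$. For smooth scalar $g,h$, the matrix $h(u)$ has constant diagonal, so $\operatorname{tr}\big(h(u)g(z^K)\big)=L^2\big(\langle h\rangle\langle g\rangle+O(\hbar)\big)$. It follows that
$$\operatorname{tr}\operatorname{sgn}S=\frac{\hbar^2L^2}2\sum_{k,l}\langle\operatorname{tr}PP_kP_l\rangle\,\langle\operatorname{tr}\Sigma\Sigma_k\Sigma_l\rangle+O(L^2\hbar^3).$$
The quantity $\operatorname{tr}\Sigma\Sigma_k\Sigma_l=2i\,\mathbf n\cdot(\mathbf n_k\times\mathbf n_l)$ is antisymmetric in $k,l$. The degree formula gives $\langle\operatorname{tr}\Sigma\Sigma_2\Sigma_3\rangle=2i/\pi$ and $\langle\operatorname{tr}P[P_2,P_3]\rangle=i/(2\pi)$. Thus
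$$\operatorname{tr}\operatorname{sgn}S=-2K^2+O(K^2\hbar).\tag{15}$$

Now restore the first direction. Define the Hermitian unitaries
$$\Gamma'=\operatorname{sgn}\big(P\Gamma P+(I-P)\Gamma(I-P)\big),\qquad\Gamma(s)=\operatorname{sgn}\big((1-s)\Gamma+s\Gamma'\big).$$
They are all within $O(\hbar)$ of $\Gamma$. Put $F(s)=\operatorname{Re}z_1^K+i(\operatorname{Im}z_1^K)\Gamma(s)$. The unitary $F(s)^\dagger UF(s)U^\dagger$ stays within $O(\hbar)$ of $I$ and has determinant $1$. The trace of its logarithm is therefore continuous in $s$ and lies in $2\pi i\mathbb Z$, so it is constant.

At $s=0$ this is the trace in the statement. At $s=1$, the matrix $\Gamma'$ commutes with $P$, and the unitary equals $e^{i\hbar P\Gamma'}$. The trace is thus
$$i\hbar L\operatorname{tr}\operatorname{sgn}S=2\pi iK\operatorname{tr}\operatorname{sgn}S.$$
For small $c$, the result follows from (15). ∎

### 4.2 Bounds on the Length of a Commuting Path

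Let $\mathbf M(t)$ be any Lipschitz path in $\mathcal C_{n,4}$ from $\mathbf M$ to $\widetilde{\mathbf M}$. Put $X_t=f_K(\mathbf M(t))$ and $\beta=1/100$. Let $r_K(t)$ be the number of singular values of $X_t-X_0$ that exceed $\beta$.

**Lemma 8.** *If $K$ divides $L$ and $K\le cL$, then*
$$K^2\le C\int_0^1\sum_{k=1}^{r_K(t)}N_{k,2}\big(\dot{\mathbf M}(t)\big)\,dt.$$

*Proof.* Choose $y$ uniformly in the ball $|y|\le\beta$ of $\mathbb H$. Write $X_t=\bigoplus_ix_i(t)$ with $x_i(t)\in\mathbb H$, so that $X_t-y=\bigoplus_i(x_i(t)-y)$.

The smallest singular value $\min_i|x_i(t)-y|$ is Lipschitz in $t$. Hence, for every $\eta>0$, the set of $y$ for which it vanishes at some time is covered by $O(n/\eta)$ balls of radius $O(\eta)$. This set has measure zero in $\mathbb H\cong\mathbb R^4$.

For all other $y$, the polar factor $\Omega_t$ of $X_t-y$ is a Lipschitz path. It is a direct sum of elements of $SU(2)$, so $\det\Omega_t=1$. This is the essential use of commutativity along the path.

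Put $\omega_t=\Omega_0^\dagger\Omega_t$. The endpoint $\omega_1$ is defined and close to $I$ for every $|y|\le\beta$. By continuity and integrality, $\operatorname{tr}\log\omega_1$ does not depend on $y$. Lemma 7 therefore applies to it.

Fix a smooth real function $g$ on $\mathbb T$ with $g(e^{i\alpha})=\alpha$ for $|\alpha|\le\pi/2$, and let $g'$ be its angular derivative. Since $\operatorname{tr}(\Omega_t^\dagger\dot\Omega_t)=0$,
$$2\pi K^3\le|\operatorname{tr}g(\omega_1)-\operatorname{tr}g(\omega_0)|\le\int_0^1\Big|\operatorname{tr}\big((g'(\omega_t)-I)\,\Omega_t^\dagger\dot\Omega_t\big)\Big|\,dt.\tag{16}$$

Fix $t$, and let $r=r_K(t)$. The matrix $X_t-y$ is the sum of the unitary $X_0$, a matrix of norm at most $2\beta$, and a matrix of rank $r$. So all but $2r$ of its singular values lie within $2\beta$ of $1$. It follows that $\Omega_t-\Omega_0$ has at most $3r$ singular values above $6\beta$. Hence $g'(\omega_t)-I$ has rank at most $3r$. The integrand in (16) vanishes if $r=0$, and is otherwise at most $Cr\,N_{r,2}(\dot\Omega_t)$.

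We claim that
$$\mathbb E_y\,N_{r,2}(\dot\Omega_t)\le C\,N_{r,2}(\dot X_t).\tag{17}$$
Let $E_i$ project onto the $i$-th block, and put $\sigma_i=|x_i(t)-y|$. Differentiating the polar decomposition gives
$$E_i\,\Omega_t^\dagger\dot\Omega_t\,E_j=\frac{E_iYE_j}{\sigma_i+\sigma_j},\qquad Y=\Omega_t^\dagger\dot X_t-\dot X_t^\dagger\Omega_t.$$
Let $E$ be the sum of those $E_i$ with $|x_i(t)|<\frac12$. It has rank at most $r$, and it does not depend on $y$.

Outside $E$ we have $\sigma_i\ge\frac13$. The formula $(\sigma_i+\sigma_j)^{-1}=\int_0^\infty e^{-s\sigma_i}e^{-s\sigma_j}ds$ then bounds the $N_{r,2}$ norm of $(I-E)\Omega_t^\dagger\dot\Omega_t(I-E)$ by $\frac32N_{r,2}(Y)\le3N_{r,2}(\dot X_t)$.

Since $\Omega_t$ commutes with each $E_i$, the remaining part of $\Omega_t^\dagger\dot\Omega_t$ has squared Frobenius norm at most
$$2\sum_{E_i\le E}\sigma_i^{-2}\big(\|E_i\dot X_t\|_2+\|\dot X_tE_i\|_2\big)^2.$$
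In four dimensions $\mathbb E_y\,\sigma_i^{-2}\le C$. So the expectation of this sum is at most
$$C\big(\|E\dot X_t\|_2^2+\|\dot X_tE\|_2^2\big)\le Cr\,N_{r,2}(\dot X_t)^2.$$
Together with (1), this proves (17).

Average (16) over $y$, and apply (17) and (14). The lemma follows, since $rN_{r,2}\le\sum_{k\le r}N_{k,2}$. ∎

**Proposition 2.** *Let $d\ge4$. Then $\kappa_{3,d}(n)\ge c(\log n)^{1/3}$, and $\kappa_{p,d}(n)\ge c\,n^{1/3-1/p}$ for $3<p\le\infty$.*

*Proof.* It suffices to treat $d=4$, since extra components can be set to zero at the endpoints and discarded along the path. As $\kappa_{p,d}\ge1$, we may assume that $n$ is large.

Choose a power of two $L$ with $2L^3\le n<16L^3$. Enlarge $\mathbf M$ and $\widetilde{\mathbf M}$ to size $n$ by adding copies of one common joint eigenvalue in $\iota(\mathbb T^3)$. This affects neither (13) nor Lemmas 7 and 8.

If $k\le r_K(t)$, then (1) and (14) give
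$$\beta<s_k(X_t-X_0)\le CK\,N_k\big(\mathbf M(t)-\mathbf M\big).\tag{18}$$

*The case $p>3$.* Lemma 8 with $K=1$ shows that $r_1(t)\ge1$ for some $t$. By (18), $\|\mathbf M(t)-\mathbf M\|\ge c$ at that time. Thus every commuting path leaves an operator norm ball of fixed radius about $\mathbf M$, and its $p$-length is at least $c$. Comparison with (13) gives $\kappa_{p,4}(n)\ge cL^{1-3/p}$.

*The case $p=3$.* Let $\ell$ be the $3$-length of the path. Divide the inequality of Lemma 8 by $K^2$, and sum over all powers of two $K\le cL$. For fixed $k$ and $t$, (18) gives
$$\sum_{K:\ k\le r_K(t)}K^{-2}\le C\,N_k\big(\mathbf M(t)-\mathbf M\big)^2.$$
By Hölder's inequality and (2),
$$\begin{aligned}
c\log L&\le C\int_0^1\sum_kN_{k,2}\big(\dot{\mathbf M}(t)\big)\,N_k\big(\mathbf M(t)-\mathbf M\big)^2\,dt\\
&\le C\int_0^1\|\dot{\mathbf M}(t)\|_3\,\|\mathbf M(t)-\mathbf M\|_3^2\,dt\ \le\ C\ell^3.
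\end{aligned}$$
Since $\|\widetilde{\mathbf M}-\mathbf M\|_3\le C$ by (13), we obtain $\kappa_{3,4}(n)\ge c(\log L)^{1/3}$. ∎

The Theorem follows from Propositions 1 and 2 with $d=2m$.
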